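# Fair Resource Allocation under Self-Declared Inequality Aversion

Claude

*Autonomous unpublished manuscript*

## Abstract

The PRA framework of Huang, Ng, Lakshmanan and Xiao divides several partitions of items among $K$ groups by maximizing a sum of powers of the groups' shares. Each group has one exponent, its inequality-aversion parameter, which a planner calibrates. We ask what happens when each group declares its own exponent, subject to a fixed ceiling $b<1$.

For divisible items and arbitrary caps on shares, we give two tight answers. First, with additive concave payoffs, every group obtains at least $1/(4+\frac1e\ln\ln K)$ of its max-min fair payoff in expectation in every equilibrium. Pure Nash equilibria with item-count payoffs show that the denominator is optimal up to an additive constant depending on $b$. Second, when payoffs are powers with true exponents at most $b$, the price of anarchy is $(\kappa_b+o(1))K^{b^2/4}$ for an explicit constant $\kappa_b$. In the Bayesian setting, no mechanism without payments improves either the exponent or the constant.

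**Keywords:** Resource allocation; Fairness; Social welfare; Price of anarchy

## 1 Introduction

Public housing and course seats are often divided among groups whose sizes differ widely. Huang et al. [1] proposed the algorithm PRA for this task, together with a variant APRA that respects caps. A group $k$ that receives a share $x$ of a partition contributes $x^{\alpha_k}$ to the objective. They showed that suitable exponents produce any positive target shares.

The exponents are modeled on risk aversion, which only the group itself knows. Huang et al. also observe that groups have preferences over them, and suggest that minorities lean toward small values. This raises a question that their paper does not address: **what do PRA and APRA produce when the groups choose the exponents?**

Two earlier results are especially relevant. Crawford and Varian [2] showed that bargainers who divide one good by the Nash solution do best to claim risk neutrality. Sobel [4] studied the rule that maximizes the sum of normalized utilities, and showed that constrained equal-income competitive allocations are equilibrium outcomes. In both, a player may report any increasing concave utility.

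In APRA, a group reports one number, and that number is used in every partition. We show that the safest exponent is about $1/\ln d$ in a partition contested by a large number $d$ of groups. A group active in partitions with different amounts of competition therefore cannot defend all its shares at once. We determine how much it can lose.

Our contributions are the following. Items are divisible unless stated otherwise.

- **A tight fairness bound (Sections 3.2 and 3.3).** One randomized declaration, depending only on $K$ and $b$, secures a $1/(4+\frac1e\ln\ln K)$ fraction of the max-min fair share of every partition in expectation. Under eligibility constraints, a group can lose a factor $\frac1e\ln\ln K-O_b(1)$ of its items in a pure equilibrium.
- **Indivisible items (Section 3.4).** If each partition has at least $K$ items, the guarantee survives up to rounding, with $2K$ in place of $K$.
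- **A tight welfare bound (Section 4.1).** For true exponents at most $b$, equilibria lose a factor of at most $(\kappa_b+o(1))K^{b^2/4}$. Under a suitable prior, every Bayes–Nash equilibrium of every mechanism without payments loses asymptotically as much.
- **Other constraints (Section 4.2).** We give an explicit pure equilibrium for one partition under general convex constraints. We also give a per-capita objective whose pure equilibria, without caps, are exactly proportional.

Proofs appear in the Appendix.

## 2 Preliminaries

### 2.1 Notations and Definitions

There are $K\ge3$ groups and $L$ partitions, and partition $\ell$ has $M_\ell$ items. As in [1], each group is large enough to absorb what it receives. Group $k$ receives a share $x_{k\ell}$ of partition $\ell$, subject to a cap $c_{k\ell}\in[0,1]$. We allow zero caps, which model ineligibility. We assume $\sum_k c_{k\ell}>1$, since otherwise every group simply receives its cap.

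Fix a ceiling $b\in(0,1)$. Given declarations $\alpha\in(0,b]^K$, divisible APRA returns the unique maximizer $x(\alpha)$ of

$$\mathcal W(x,\alpha)=\sum_{\ell}\sum_k x_{k\ell}^{\alpha_k}\qquad\text{s.t.}\quad 0\le x_{k\ell}\le c_{k\ell},\quad \sum_k x_{k\ell}\le 1 .$$

PRA is the case in which all caps equal 1.

Write $f(x,\alpha)=\alpha x^{\alpha-1}$ for the marginal gain, which is strictly decreasing in $x$. At the optimum, every partition is exhausted and every group with a positive cap has a positive share. Moreover,

$$x_{k\ell}<c_{k\ell}\ \text{ and }\ x_{j\ell}>0\quad\Longrightarrow\quad f(x_{k\ell},\alpha_k)\le f(x_{j\ell},\alpha_j).\tag{1}$$

**Table 1: Main notation**

| Notation | Description |
|---|---|
| $b$ | ceiling on exponents |
| $\alpha_k,\ \theta_k$ | declared and true exponent of group $k$ |
| $w_\ell,\ s_{k\ell}$ | level of partition $\ell$ and max-min fair share |
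| $a(x),\ H(x)$ | best exponent and largest marginal gain at share $x$ |
| $\rho(\alpha,w)$ | fraction of the fair share secured by declaring $\alpha$ |
| $Z_K$ | $4+\frac1e\ln\ln K$ |

### 2.2 Group Payoffs and Fair Shares

The payoff of group $k$ is $P_k(x)=\sum_\ell u_{k\ell}(x_{k\ell})$. Each $u_{k\ell}$ is continuous, concave and strictly increasing, with $u_{k\ell}(0)=0$. Two cases are of particular interest:

- *item-count payoffs*, $u_{k\ell}(x)=M_\ell x$;
- *power payoffs*, $u_{k\ell}(x)=x^{\theta_k}$, whose total is the welfare $\mathcal W(x,\theta)$ of [1].

The *level* $w_\ell\in[1/K,1)$ is the unique solution of $\sum_k\min\{c_{k\ell},w_\ell\}=1$. The *max-min fair share* is $s_{k\ell}=\min\{c_{k\ell},w_\ell\}$. APRA returns $s$ whenever all groups declare the same exponent.

### 2.3 Problem Definition

**Definition 1 (Declaration game).** Each group chooses $\alpha_k\in(0,b]$ and receives $P_k(x(\alpha))$. An *equilibrium* is a distribution over declaration profiles under which no group gains in expectation by switching to a fixed exponent.

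These are the coarse correlated equilibria. They include all pure and mixed Nash equilibria.

**Definition 2 (Fairness loss).** $F_b(K)$ is the supremum of $P_k(s)/\mathbb E[P_k(x(\alpha))]$ over all instances with $K$ groups, all equilibria, and all groups with $P_k(s)>0$.

## 3 Fairness in Equilibrium

### 3.1 The Best Exponent for One Partition

For $x<1$, the function $\alpha\mapsto f(x,\alpha)$ rises until $\alpha=1/\ln(1/x)$ and then falls. Its unique maximizer on $(0,b]$ is thus

$$a(x)=\min\{b,\ 1/\ln(1/x)\},\qquad a(1)=b.$$

The maximum value is

$$H(x)=f(x,a(x))=\begin{cases}\dfrac1{e\,x\ln(1/x)},&x\le e^{-1/b},\\[2mm] b\,x^{b-1},&x\ge e^{-1/b}.\end{cases}$$

The function $H$ is continuous and strictly decreasing. Define $\rho(\alpha,w)\in(0,1]$ by $f(w\rho(\alpha,w),\alpha)=H(w)$. In particular, $\rho(a(w),w)=1$.

**Lemma 1.** *Whatever the other groups declare,*

$$x_{k\ell}(\alpha)\ \ge\ \min\{c_{k\ell},\,w_\ell\,\rho(\alpha_k,w_\ell)\}\ \ge\ \rho(\alpha_k,w_\ell)\,s_{k\ell}.$$

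The next lemma shows that a very small exponent never earns a group more items, whatever the group's size.

**Lemma 2.** *Raising a declaration $\alpha_k<a(1/K)$ to $a(1/K)$ lowers none of group $k$'s shares. Consequently, a mixed Nash equilibrium always exists.*

Without caps, the game has a simple solution. It is the counterpart, for power reports, of Sobel's result [4] with one good.

**Proposition 1.** *Under PRA, the unique pure Nash equilibrium has every group declare $\min\{b,1/\ln K\}$. In every equilibrium, every expected share is $1/K$.*

### 3.2 One Exponent for Many Partitions

With caps, the levels differ across partitions, and so can the exponents $a(w_\ell)$. Put

$$\psi(z)=ze^{1-z},\qquad \phi(t,y)=\psi(ty)^{1/(1-t)}.$$

The function $\psi$ increases to $\psi(1)=1$ and then decreases. Solving the equation that defines $\rho$ gives

$$\rho(\alpha,e^{-y})=\phi(\alpha,y)\qquad\text{for }y\ge1/b.\tag{2}$$

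We want a mixture of exponents that serves all levels equally well. The following density does so exactly:

$$m(t)=\frac{\sigma^\sigma e^{-\sigma}}{t\,\Gamma(\sigma)},\qquad \sigma=\frac1{1-t},\quad 0<t<1 .$$

**Lemma 3.** *For every $y>1$, $\int_0^1\phi(t,y)\,m(t)\,dt=1$.*

After a change of variables, this is Kendall's first-passage identity [13] for the gamma process. The density has infinite mass near 0, where it behaves like $1/(et)$. Since all levels are at least $1/K$, we can truncate it near $1/\ln K$. The remaining mass is about $\frac1e\ln\ln K$.

> **Algorithm 1: Secure Declaration**
>
> **Input:** group number $K$, ceiling $b$.
> 1. Set $t_0=1/(1+\ln K)$.
> 2. Let $\nu$ be the measure with density $m$ on $(t_0,1)$, mass 2 at $t_0$, and mass 1 at $1$.
> 3. Draw $t$ from $\nu$, normalized to a probability measure.
> 4. Declare $\min\{t,b\}$.

**Theorem 1.** *If group $k$ uses Algorithm 1, then for any caps and any fixed declarations of the other groups,*

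$$\mathbb E[u_{k\ell}(x_{k\ell})]\ \ge\ u_{k\ell}(s_{k\ell})/Z_K\qquad\text{for every }\ell.$$

*Hence $F_b(K)\le 4+\frac1e\ln\ln K$ for every $b\in(0,1)$.*

If $b\le1/\ln K$, there is no loss at all: $a(w_\ell)=b$ for every $\ell$, so declaring $b$ secures all fair shares.

### 3.3 Tightness of the Guarantee

**Theorem 2.** *For every $b\in(0,1)$ there is a constant $C_b$ such that the following holds for all large $K$. Some instance with $K$ groups, caps in $\{0,1\}$ and item-count payoffs has a pure Nash equilibrium in which a group $k$ satisfies*

$$\frac{P_k(s)}{P_k(x(\alpha))}\ \ge\ \frac1e\ln\ln K-C_b .$$

*Therefore $F_b(K)=\frac1e\ln\ln K+O_b(1)$.*

In this instance, one group is eligible everywhere. Each of its competitors is eligible for a single partition and tunes its exponent to that partition.

**The role of power functions.** Theorem 1 fails if arbitrary normalized utilities are allowed, as they are in [4].

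**Proposition 2.** *Suppose that each group instead declares one continuous, nondecreasing, concave function $u$ with $u(0)=0$ and $u(1)=1$, used in all partitions. On some instances with caps in $\{0,1\}$, no randomized declaration of a certain group secures more than an $O(1/\ln K)$ fraction of its fair number of items.*

### 3.4 Guarantee under Indivisible Items

Let $U[k,\ell]$ be the number of items that the integer algorithm APRA of [1] assigns.

**Proposition 3.** *Suppose that each $M_\ell\ge K$ and each $M_\ell c_{k\ell}$ is an integer. Let $q_\ell=\lfloor M_\ell w_\ell\rfloor$. Whatever the other groups declare,*

$$U[k,\ell]\ge\min\big\{M_\ell c_{k\ell},\ \lfloor q_\ell\,\rho(\alpha_k,q_\ell/M_\ell)\rfloor\big\}.$$

*Algorithm 1, run with $2K$ in place of $K$, secures $\mathbb E\,U[k,\ell]\ge\lfloor M_\ell s_{k\ell}\rfloor/Z_{2K}-1$ for every $\ell$.*

## 4 Welfare in Equilibrium and Supplementary Constraints

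### 4.1 Optimal Price of Anarchy

Consider power payoffs with true exponents $\theta\in(0,b]^K$. Let $\mathrm{OPT}(\theta)$ be the maximum of $\mathcal W(x,\theta)$, which APRA would attain under truthful declarations. Define

$$h(t)=t^t(1-t)^{1-t},\qquad \kappa_b=h(b/2).$$

Below, $b$ is fixed and $K\to\infty$. The $o(1)$ terms depend only on $b$ and $K$.

**Theorem 3.** *For any number of partitions and any caps, every equilibrium satisfies*

$$\mathrm{OPT}(\theta)\le(\kappa_b+o(1))\,K^{b^2/4}\;\mathbb E[\mathcal W(x(\alpha),\theta)].$$

*If $\theta$ is private and drawn from any prior, the same bound holds in expectation in every Bayes–Nash equilibrium.*

Thus the $\ln\ln K$ loss of individual groups does not enter the welfare bound, even in the leading constant.

A planner might hope to do better by offering lotteries, since choices among lotteries reveal risk aversion. In the worst case, this does not help. A *mechanism without payments* is any rule that maps messages from the groups to a lottery over feasible allocations. It may depend on the prior.

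**Theorem 4.** *Take one partition without caps. There is a prior with independent, identically distributed $\theta_k\in\{b/2,b\}$ such that every Bayes–Nash equilibrium of every mechanism without payments satisfies*

$$\mathbb E[\mathrm{OPT}(\theta)]\ge(\kappa_b-o(1))\,K^{b^2/4}\;\mathbb E[\mathcal W(x,\theta)].$$

The declaration game is therefore asymptotically optimal in the worst case. By Lemma 4 in the Appendix, so is the rule that ignores all declarations and returns $s$.

### 4.2 Convex Constraints and Diversity Constraints

**General convex constraints.** Consider one partition whose share vector must lie in a compact convex set $\mathcal C\subseteq[0,1]^K$ containing a strictly positive point. The allocator maximizes $\sum_kx_k^{\alpha_k}$ over $\mathcal C$. Let $\Phi$ be the antiderivative of $H$ that equals $-\frac1e\ln\ln(1/x)$ on $(0,e^{-1/b}]$.

**Theorem 5.** *The function $\sum_k\Phi(x_k)$ has a unique maximizer $x^*$ on $\mathcal C$. The declarations $\alpha_k=a(x_k^*)$ form a pure Nash equilibrium with outcome $x^*$. If, at each point of $\mathcal C$, the strictly positive outer normals are closed under coordinatewise maximum, then every pure Nash equilibrium has outcome $x^*$.*

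The last hypothesis holds, for example, when the frontier is smooth. If $\mathcal C\subseteq[0,e^{-1/b}]^K$, then $x^*$ is the point that minimizes $\prod_k\ln(1/x_k)$.

**Restoring diversity.** Group sizes enter PRA only through calibration, so they disappear once the groups choose the exponents. Let group $k$ have $n_k$ members, let $n=\sum_kn_k$, and use the per-capita objective

$$\sum_\ell\sum_k n_k\,(x_{k\ell}/n_k)^{\alpha_k}.$$

The fair shares become $s_{k\ell}=\min\{c_{k\ell},n_kw_\ell\}$, with $w_\ell$ chosen so that they sum to 1.

**Corollary 1.** *Under the per-capita objective, Theorem 1 holds with $n$ in place of $K$. Without caps, a pure Nash equilibrium exists, and each one gives $x_{k\ell}=n_k/n$.*

This outcome has zero Atkinson inequality in the sense of [1], and it requires no calibration.

## 5 Related Work

**Misreporting in bargaining.** Games in which players distort their utilities were studied by Crawford and Varian [2], Sobel [3] and Kıbrıs [5]. PRA is relative utilitarianism [6] restricted to power utilities, so Sobel [4] is the closest predecessor. The idea that manipulation leads to equal division is due to this literature. Those models allow reports rich enough to treat goods differently. We know of no earlier bound on the loss caused by sharing one exponent across goods. Eckart, Psomas and Verma [7] study the fairness of normalized power objectives whose common exponent is chosen by the planner.

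**Welfare without payments.** For general normalized utilities, the price of proportional fairness is of order $\sqrt K$ [8]. In one-sided matching, random priority loses a factor of order $\sqrt K$, which is asymptotically optimal among truthful mechanisms [9]. Theorems 3 and 4 follow that pattern for power utilities and also determine the leading constant. Cole, Gkatzelis and Goel [10] truthfully approximate proportional fairness for homogeneous valuations. Caragiannis et al. [11] compute envy-free lotteries for nonlinear valuations of homogeneous goods.

**Techniques.** Bounding equilibria through a randomized deviation is standard in auction theory [12]. Our new step is to identify the equalizing deviation for power functions, using Kendall's identity [13, 14], and to match it with a pure equilibrium.

## 6 Illustration: Singapore HDB Allocation

The housing data in [1] have four groups and five partitions, with 218, 114, 211, 327 and 120 flats. Take no caps and $b=0.1$, the default value of the largest exponent in their experiments.

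The smallest group is 3.4% of the population, so its proportional allocation is about 34 flats. By Proposition 3, declaring $b$ secures it

$$54+28+52+81+30=245$$

flats, whatever the others declare. If all three minority groups do this, the group with 74% of the population keeps at most 255 of the 990 flats. In the divisible model, the per-capita objective of Corollary 1 removes this distortion.

## 7 Conclusion

For divisible items and a fixed ceiling $b$, self-declared exponents cost a group a worst-case factor $\frac1e\ln\ln K+O_b(1)$ of its max-min fair payoff. For power payoffs, they cost society a factor $(\kappa_b+o(1))K^{b^2/4}$, which no mechanism without payments avoids when exponents are private. We leave open the additive constant in the first bound and the question of which capped instances have pure equilibria.

## References

1. K. Huang, Y. Y. Ng, L. V. S. Lakshmanan, X. Xiao. Parameterized fair resource allocation under diversity constraints. *KDD*, 2026. arXiv:2607.26485.
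2. V. Crawford, H. Varian. Distortion of preferences and the Nash theory of bargaining. *Economics Letters* 3, 1979.
3. J. Sobel. Distortion of utilities and the bargaining problem. *Econometrica* 49, 1981.
4. J. Sobel. Manipulation of preferences and relative utilitarianism. *Games and Economic Behavior* 37, 2001.
5. Ö. Kıbrıs. Misrepresentation of utilities in bargaining: pure exchange and public good economies. *Games and Economic Behavior* 39, 2002.
6. A. Dhillon, J.-F. Mertens. Relative utilitarianism. *Econometrica* 67, 1999.
7. O. Eckart, A. Psomas, P. Verma. On the fairness of normalized $p$-means for allocating goods and chores. arXiv:2402.14996.
8. D. Bertsimas, V. Farias, N. Trichakis. The price of fairness. *Operations Research* 59, 2011.
9. A. Filos-Ratsikas, S. Frederiksen, J. Zhang. Social welfare in one-sided matchings: random priority and beyond. *SAGT*, 2014.
10. R. Cole, V. Gkatzelis, G. Goel. Mechanism design for fair division. arXiv:1212.1522.
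11. I. Caragiannis, V. Gkatzelis, A. Psomas, D. Schoepflin. Beyond cake cutting: allocating homogeneous divisible goods. arXiv:2201.04662.
12. V. Syrgkanis, É. Tardos. Composable and efficient mechanisms. *STOC*, 2013.
13. D. G. Kendall. Some problems in the theory of dams. *J. Royal Statistical Society B* 19, 1957.
14. J. Bertoin. *Lévy Processes*. Cambridge University Press, 1996.
15. I. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. AMS* 3, 1952.

## Appendix: Formal Proofs

We drop the index $\ell$ when a proof concerns one partition.

### Proof of Lemma 1

Let $\delta=w\rho(\alpha_k,w)\le w$, and suppose $x_k<\min\{c_k,\delta\}$. Then $x_k<s_k$. Both $x$ and $s$ sum to 1, so $x_j>s_j$ for some $j$. Since $x_j\le c_j$, this forces $x_j>s_j=w$. By (1),

$$H(w)=f(\delta,\alpha_k)<f(x_k,\alpha_k)\le f(x_j,\alpha_j)\le H(x_j)<H(w),$$

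a contradiction. The second inequality of the lemma follows from $\rho\le1$. ∎

### Proof of Lemma 2

Let $\beta=a(1/K)$. Suppose the change moves the allocation from $x$ to $z$ with $z_k<x_k$. Some $j$ has $z_j>x_j$. Applying (1) to both allocations gives

$$f(z_k,\beta)\le f(z_j,\alpha_j)<f(x_j,\alpha_j)\le f(x_k,\alpha_k)<f(z_k,\alpha_k).$$

Since $z_k<c_k$, Lemma 1 gives $z_k\ge w\rho(\beta,w)$. This quantity increases with $w$ and equals $1/K$ at $w=1/K$. Hence $a(z_k)\ge\beta>\alpha_k$, and so $f(z_k,\beta)>f(z_k,\alpha_k)$, a contradiction.

Payoffs are continuous on $[\beta,b]^K$, because the maximizer $x(\alpha)$ is unique. A game with compact strategy intervals and continuous payoffs has a mixed Nash equilibrium [15]. By the first part, it remains an equilibrium when smaller exponents are allowed. ∎

### Proof of Proposition 1

All partitions are divided in the same shares $x_k$, so $P_k$ is a concave, strictly increasing function of $x_k$. By Lemma 1, declaring $a(1/K)$ secures $1/K$. Jensen's inequality then gives $\mathbb E x_k\ge1/K$ in any equilibrium. Equality follows because the shares sum to 1.

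If all groups declare $a(1/K)$, a deviator cannot exceed $1/K$, since each other group keeps at least $1/K$.

Conversely, a pure equilibrium has equal shares and, by (1), equal marginal gains. Suppose $\alpha_k\ne a(1/K)$, and let group $k$ switch to $a(1/K)$. Its share stays at least $1/K$. If it stayed exactly $1/K$, the other shares would be unchanged by strict concavity. Group $k$ would then have a strictly larger marginal gain than the others, violating (1). So the switch is profitable, a contradiction. ∎

### Proof of Lemma 3

Substitute $\sigma=1/(1-t)$, so that $t\sigma=\sigma-1$ and $dt=d\sigma/\sigma^2$. The integral becomes $J(1)$, where

$$J(z)=\int_z^\infty\frac z\sigma\cdot\frac{y^\sigma(\sigma-z)^{\sigma-1}e^{-y(\sigma-z)}}{\Gamma(\sigma)}\,d\sigma .$$

We use Kendall's identity in the following form [14, Corollary VII.3]. Let $X$ be a Lévy process with no positive jumps and non-monotone paths, and let $\tau_z$ be its first passage time above $z$. Then, as measures on $(0,\infty)^2$,

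$$\sigma\,\mathbb P(\tau_z\in d\sigma)\,dz=z\,\mathbb P(X_\sigma\in dz)\,d\sigma.$$

Take $X_\sigma=\sigma-G_\sigma$, where $G$ is the gamma process with $G_\sigma$ of shape $\sigma$ and rate $y$. The second factor in the integrand is the density of $X_\sigma$ at $z$. Hence $J(z)=\mathbb P(\tau_z<\infty)$ for almost every $z>0$. This probability is 1, because $\mathbb EX_1=1-1/y>0$.

It remains to pass to $z=1$. With $v=\sigma-z$, the integrand is

$$\frac{z\,y^{v+z}\,v^{v+z-1}e^{-yv}}{\Gamma(v+z+1)}.$$

Uniformly for $z\in[1/2,2]$, this is $O(v^{-1/2})$ near 0. It also decays exponentially at infinity, by Stirling's formula and $ye^{1-y}<1$. By dominated convergence, $J$ is continuous at 1, so $J(1)=1$. ∎

### Proof of Theorem 1

Let $r=\ln K>1$, so that $t_0=1/(1+r)<1/2$.

**Total mass.** Write $m(t)=(\sigma/t)\,Q(\sigma)$ with $Q(\sigma)=\sigma^\sigma e^{-\sigma}/\Gamma(\sigma+1)$. Log-convexity of $\Gamma$ gives $(\ln\Gamma)'(\sigma+1)\ge\ln\sigma$. Hence $Q$ is nonincreasing, and $Q(\sigma)\le Q(1)=1/e$. Stirling's lower bound also gives $Q(\sigma)\le(2\pi\sigma)^{-1/2}$. The mass of $\nu$ is therefore at most

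$$3+\int_{t_0}^{1/2}\frac{dt}{e\,t(1-t)}+\int_{1/2}^1\frac{dt}{t\sqrt{2\pi(1-t)}}=3+\frac{\ln r}e+\frac{2\ln(1+\sqrt2)}{\sqrt{2\pi}}<Z_K .$$

**Coverage of every level.** We claim that, for $w=e^{-y}$ with $0<y\le r$,

$$\int\rho(\min\{t,b\},w)\,d\nu(t)\ge1.\tag{3}$$

If $y\le1/b$, the atom at 1 already contributes $\rho(b,w)=1$.

Now let $y>1/b$. For every $t\in(0,1)$ we have $\rho(\min\{t,b\},w)\ge\phi(t,y)$. For $t\le b$, this is (2). For $t>b$, it follows from (2), from $1\ge\psi(by)\ge\psi(ty)$, and from $1/(1-b)<1/(1-t)$. By Lemma 3, it therefore suffices to prove

$$\int_0^{t_0}\phi(t,y)\,m(t)\,dt\le2\phi(t_0,y).\tag{4}$$

Put $z=t_0y\in[t_0,1]$. On $(0,t_0]$ we have $\phi(t,y)\le\psi(ty)$ and $m(t)\le1/(e\,t(1-t_0))$. So the left side of (4) is at most

$$\frac{1-e^{-z}}{1-t_0}\le\frac{1-1/e}{1-t_0}\,\psi(z),$$

where we used $e^z-1\le(e-1)z$ on $[0,1]$. The right side of (4) is

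$$2\psi(z)^{1+1/r}\ge2\psi(z)\,\psi(t_0)^{1/r}=2\psi(z)(1+r)^{-1/r}e^{t_0}\ge e^{t_0}\psi(z),$$

since $1+r\le2^r$. Finally, $(1-t_0)e^{t_0}\ge1-t_0^2\ge3/4>1-1/e$. This proves (4), and hence (3).

**Payoffs.** Under Algorithm 1 we have shown $\mathbb E\,\rho(\alpha_k,w_\ell)\ge1/Z_K$. Lemma 1 and concavity give $u_{k\ell}(x_{k\ell})\ge\rho(\alpha_k,w_\ell)\,u_{k\ell}(s_{k\ell})$, which proves the first assertion. In an equilibrium, no fixed deviation is profitable, so neither is this randomized one. Thus $\mathbb E P_k\ge P_k(s)/Z_K$. ∎

### Proof of Theorem 2

**The instance.** Let $d_0\ge e^{1/b}$ be an integer, fixed below in terms of $b$ alone. Let $N=\lfloor\sqrt K\rfloor>d_0$. There is a partition for each $d\in\{1\}\cup\{d_0+1,\dots,N\}$.

Partition $d$ is open, with cap 1, to group 0 and to $d$ *local* groups that are eligible nowhere else. All other caps are 0. This uses at most $N^2\le K$ groups, and any remaining groups are eligible nowhere. For $d>d_0$, choose a rational size

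$$M_d\in\left[\frac1{\ln(d+2)},\ \frac1{\ln(d+1)}\right].$$

A rational $M_1$ is chosen below. Multiplying all sizes by a common denominator makes them integers without changing shares or incentives.

**The declarations.** Group 0 declares $b$. By the intermediate value theorem, there is $z_d\in[1/(d+1),1/d)$ with $dz_d+z_d\,\rho(b,z_d)=1$. For $d=1$, take $z_1=1/2$. The local groups of partition $d$ declare $a_d=a(z_d)$. Thus $a_1=b$, and

$$1/\ln(d+1)\le a_d\le1/\ln d\qquad(d>d_0).$$

Each local group receives $z_d$, because this allocation makes all marginal gains equal to $H(z_d)$.

No local group can gain by deviating. With a share above $z_d$, its marginal gain would be below $H(z_d)$. Some other group would receive less than before and have marginal gain above $H(z_d)$, violating (1).

**Deviations of group 0.** If group 0 declares $\alpha$, its share $x=x_d(\alpha)$ solves

$$f(x,\alpha)=f\big((1-x)/d,\ a_d\big).\tag{5}$$

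Implicit differentiation gives

$$x_d'(\alpha)=\frac{1/\alpha-\ln(1/x)}{(1-\alpha)/x+(1-a_d)/(1-x)}.\tag{6}$$

*Partitions $d>d_0$.* First, $x\le1/d$. Otherwise $(1-x)/d<1/(d+1)\le z_d<x$, so the right side of (5) would exceed $H(z_d)$ while the left side would be below it.

Next, the right side of (5) is at least $a_dd^{1-a_d}\ge d/(e\ln(d+1))$. Since $x=\alpha x^\alpha/f(x,\alpha)$, we obtain

$$x_d(\alpha)\le e\,\alpha\ln(d+1)\,d^{-1-\alpha}.\tag{7}$$

The total $T(\alpha)=\sum_{d>d_0}M_dx_d(\alpha)$ therefore satisfies

$$T(\alpha)\le e\alpha\sum_{d>d_0}d^{-1-\alpha}\le e\,d_0^{-\alpha}.\tag{8}$$

By (6), $x_d'\ge-x_d\ln(1/x_d)/(1-b)$. On $[b/2,b]$, inequality (7) bounds $x_d\ln(1/x_d)$ by $O(d^{-1-b/2}\ln^2d)$, which is summable. Since $M_d\le1$, it follows that

$$T'(\alpha)\ge-\eta(d_0)\quad\text{on }[b/2,b],$$

where $\eta(d_0)$ is independent of $N$ and tends to 0 as $d_0\to\infty$.

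*Partition 1.* The right side of (5) is at least $b$, so $x_1(\alpha)\le\alpha/b$. Also $x_1(b)=1/2$.

We claim that $x_1'>0$ on $(0,b]$. The numerator of (6) is positive at $b$. If it vanished at some $\alpha$, then $x=e^{-1/\alpha}<1/2$ and $f(x,\alpha)=\alpha e^{1/\alpha-1}\ge1$. But

$$f(1-x,b)\le b\,2^{1-b}\le b(2-b)<1,$$

contradicting (5). The claim follows by continuity.

**Choice of constants.** Choose $d_0$ so large that

$$d_0^{-b/4}\le\min\{1/2,\ 1-2x_1(b/2)\},\qquad \eta(d_0)\le e\min_{[b/2,b]}x_1'.$$

The payoff of group 0 is $P(\alpha)=M_1x_1(\alpha)+T(\alpha)$. Since $0<T(b)\le e/2$, we can choose a rational $M_1\in[e,2e]$ with $e\le P(b)\le e+1/K$. There are three ranges to check.

- For $\alpha\le b/4$, convexity gives $d_0^{-\alpha}\le1-2\alpha/b$. By (8), $P(\alpha)\le2e\alpha/b+e(1-2\alpha/b)=e$.
- For $b/4\le\alpha\le b/2$, we have $P(\alpha)\le2e\,x_1(b/2)+e\,d_0^{-b/4}\le e$.
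- For $b/2\le\alpha\le b$, we have $P'(\alpha)\ge e\,x_1'(\alpha)-\eta(d_0)\ge0$.

So $b$ is a best response, and the profile is a pure Nash equilibrium.

**The loss.** Group 0 receives at most $e+1/K$. Its fair payoff is at least

$$\sum_{d=d_0+1}^N\frac{M_d}{d+1}\ge\sum_{d=d_0+1}^N\frac1{(d+2)\ln(d+2)}\ge\ln\ln K-\ln2-\ln\ln(d_0+3).$$

Dividing gives the lower bound. Theorem 1 gives the matching upper bound. ∎

### Proof of Proposition 2

Take equal-sized partitions $d=1,\dots,N=\lfloor\sqrt K\rfloor$. Partition $d$ is open to group 0 and to $d$ local groups, which declare $\min\{1,dx\}$.

Suppose group 0 declares $u$ and receives $x_d>0$. Some local group then has less than $1/d$, and so has marginal gain $d$. Optimality and concavity force $u'\ge d$ almost everywhere on $(0,x_d)$. Hence

$$\sum_dx_d\le\sum_d\big|\{x:u'(x)\ge d\}\big|\le\int_0^1u'\le1.$$

This holds for every $u$, whereas the fair shares sum to $\sum_d1/(d+1)=\frac12\ln K-O(1)$. ∎

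### Proof of Proposition 3

Write $U_k=U[k,\ell]$, $w'=q/M$ and $\rho=\rho(\alpha_k,w')$. Since $Mw\ge1$, we have $1/(2K)\le w'\le w$. APRA assigns all $M$ items and maximizes the declared welfare over integer allocations within the caps [1, Theorem 4].

Suppose $U_k+1\le\min\{Mc_k,q\rho\}$. Then $U_k<Ms_k$. As in Lemma 1, some $j$ has $U_j>Mw$, so $U_j-1\ge q$. Moving one item from $j$ to $k$ is feasible, and it changes the declared welfare by

$$\int_{U_k/M}^{(U_k+1)/M}f(x,\alpha_k)\,dx-\int_{(U_j-1)/M}^{U_j/M}f(x,\alpha_j)\,dx>\frac{H(w')}M-\frac{H(w')}M=0.$$

This contradicts optimality and proves the first bound. That bound implies

$$U_k\ge\rho\min\{Mc_k,q\}-1=\rho\lfloor Ms_k\rfloor-1.$$

The proof of Theorem 1, applied with $2K$, gives $\mathbb E\rho\ge1/Z_{2K}$. ∎

### Proof of Theorem 3

We first compare the fair shares with the optimum.

**Lemma 4.** *In a partition with level $w$, let $S=\sum_ks_k^{\theta_k}$. Every feasible $x$ satisfies $\sum_kx_k^{\theta_k}\le3w^{-b^2/4}S$. As $w\to0$, the factor 3 can be replaced by $\kappa_b+o(1)$, uniformly over instances.*

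*Proof.* Let $p=w^{b-1}$. Since $s_k\le w$, we have $s_k^{\theta_k}\ge s_k^b\ge ps_k$, and so $S\ge p$.

Groups with $s_k<w$ are at their caps under $s$. Together they contribute at most $S$ under $x$.

For a group with $s_k=w$ and exponent $\theta$, the weighted AM–GM inequality $A^\theta B^{1-\theta}\le h(\theta)(A+B)$ gives

$$x_k^\theta=w^{-\theta(b-\theta)}(px_k)^\theta(w^\theta)^{1-\theta}\le h(\theta)\,w^{-\theta(b-\theta)}\,(px_k+w^\theta).\tag{9}$$

Over these groups, the terms $px_k+w^{\theta_k}$ sum to at most $p+S\le2S$. Since $h\le1$ and $\theta(b-\theta)\le b^2/4$, the first claim follows.

For the second claim, the groups with $s_k=w$ and $\theta_k>3b/4$ contribute at most $2w^{-3b^2/16}S$, by (9). Let $I$ be the set of the other groups with $s_k=w$. Then

$$S\ge p+\sum_{k\in I}(w^{\theta_k}-w^b)\ge(1-w^{b/4})\Big(p+\sum_{k\in I}w^{\theta_k}\Big).$$

By (9), the groups in $I$ contribute at most

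$$\frac{w^{-b^2/4}\,S}{1-w^{b/4}}\ \sup_{0<\theta\le b}h(\theta)\,w^{(\theta-b/2)^2}.$$

As $w\to0$, the supremum tends to $h(b/2)=\kappa_b$, because $h$ is bounded and continuous. The other two contributions are $o(w^{-b^2/4})S$. ∎

Now fix $\varepsilon\in(0,1)$, and take $K$ with $(1-\varepsilon)\ln K\ge1/b$. Call a partition *crowded* if $w_\ell\le K^{\varepsilon-1}$. Let $S_1$ be the welfare of $s$ on the crowded partitions, and $S_2$ its welfare on the rest. By Lemma 4 and $w_\ell\ge1/K$,

$$\mathrm{OPT}(\theta)\le(\kappa_b+o(1))K^{b^2/4}S_1+3K^{(1-\varepsilon)b^2/4}S_2.\tag{10}$$

Consider the deviation that declares $1/\ln K$ with probability $1-\varepsilon$ and otherwise runs Algorithm 1. In a crowded partition, (2) and the bound $\psi(z)\ge z$ on $[0,1]$ give

$$\rho(1/\ln K,w_\ell)\ge(1-\varepsilon)^{1/(1-b)}.$$

In the other partitions, we use Theorem 1. No group gains from this deviation, so summing over groups gives

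$$\mathbb E\,\mathcal W(x(\alpha),\theta)\ge(1-\varepsilon)^{1+1/(1-b)}S_1+\frac{\varepsilon}{Z_K}S_2.\tag{11}$$

Compare (10) and (11) term by term. Since $Z_KK^{-\varepsilon b^2/4}\to0$, the welfare ratio is at most

$$(\kappa_b+o(1))\,(1-\varepsilon)^{-1-1/(1-b)}K^{b^2/4}.$$

As $\varepsilon$ is arbitrary, the bound follows.

In a Bayes–Nash equilibrium, every type can use the same deviation, whose guarantee holds against all opposing declarations. So (11) holds after averaging over $\theta$, as does (10). ∎

### Proof of Theorem 4

Let $\gamma=b/2$, $q=(1-\gamma)/\gamma$ and $\pi=qK^{-\gamma}$, which is below 1 for large $K$. Each group independently has type $\gamma$ with probability $\pi$, and type $b$ otherwise.

Fix a mechanism and a Bayes–Nash equilibrium. Let $X_k$ and $Y_k$ be distributed as group $k$'s share conditional on type $\gamma$ and type $b$, respectively. Put $z_k=\mathbb EY_k$.

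By independence, type $b$ can obtain the distribution of $X_k$ by imitating type $\gamma$. The equilibrium condition and Jensen's inequality give

$$\mathbb EX_k^b\le\mathbb EY_k^b\le z_k^b,\qquad \mathbb EX_k^\gamma\le(\mathbb EX_k^b)^{1/2}\le z_k^\gamma.$$

Feasibility gives $(1-\pi)\sum_kz_k\le1$. With $\bar z=1/((1-\pi)K)$, concavity yields

$$\mathbb E\,\mathcal W\le K(\pi\bar z^{\gamma}+\bar z^{\,b})=(1+q+o(1))K^{1-b}.$$

Let $R$ be the number of groups of type $\gamma$. Dividing the partition equally among them shows $\mathrm{OPT}(\theta)\ge R^{1-\gamma}$. The variable $R$ is binomial with mean $qK^{1-\gamma}\to\infty$. By Chebyshev's inequality,

$$\mathbb E\,\mathrm{OPT}(\theta)\ge(1-o(1))\,q^{1-\gamma}K^{(1-\gamma)^2}.$$

The claim follows from $q^{1-\gamma}/(1+q)=\kappa_b$ and $(1-\gamma)^2-(1-b)=b^2/4$. ∎

### Proof of Theorem 5

Marginal gains are infinite at 0, so $x(\alpha)$ is strictly positive. A positive $x\in\mathcal C$ equals $x(\alpha)$ exactly when $(f(x_k,\alpha_k))_k$ is an outer normal of $\mathcal C$ at $x$.

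The function $\Phi$ is strictly concave and tends to $-\infty$ at 0. Thus $x^*$ exists, is unique, and is characterized by $(H(x_k^*))_k$ being an outer normal at $x^*$. In particular, the declarations $a(x^*_k)$ produce $x^*$.

Suppose group $k$ alone changes the profile from $\alpha$ to $\beta$, moving the allocation from $x$ to $z$. Adding the two normality conditions gives

$$\sum_j\big(f(z_j,\beta_j)-f(x_j,\alpha_j)\big)(z_j-x_j)\ge0.\tag{12}$$

Each term with $j\ne k$ is negative unless $z_j=x_j$.

**Existence.** Let $\alpha_j=a(x_j^*)$ for all $j$. If $z_k>x_k^*$, then

$$f(z_k,\beta_k)\le H(z_k)<H(x_k^*)=f(x_k^*,\alpha_k).$$

The $k$-th term of (12) is then negative, a contradiction. So no deviation is profitable.

**Uniqueness.** Let $\alpha$ be a pure equilibrium with outcome $x$, and let $\beta_k=a(x_k)$. The equilibrium condition excludes $z_k>x_k$. If $z_k<x_k$, then $f(z_k,\beta_k)>H(x_k)\ge f(x_k,\alpha_k)$, which again contradicts (12). So $z_k=x_k$, and (12) forces $z=x$.

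Hence, for each $k$, replacing the $k$-th entry of $(f(x_j,\alpha_j))_j$ by $H(x_k)$ gives a positive outer normal at $x$. The coordinatewise maximum of these $K$ vectors is $(H(x_j))_j$. By hypothesis it is an outer normal, so $x=x^*$. ∎

### Proof of Corollary 1

The marginal gain of group $k$ is now $f(x_k/n_k,\alpha_k)$, and the levels lie in $[1/n,1)$. We repeat the proof of Lemma 1. If $x_k<\min\{c_k,n_kw\rho(\alpha_k,w)\}$, then some $j$ has $x_j>n_jw$. Group $k$ has marginal gain above $H(w)$ and group $j$ has marginal gain below it, contradicting optimality. Therefore $x_k\ge\rho(\alpha_k,w)\,s_k$, and the proof of Theorem 1 applies with $n$ in place of $K$.

Without caps, $w=1/n$, so declaring $a(1/n)$ secures the share $n_k/n$ in every partition. These shares sum to 1. As in Proposition 1, this common declaration is a pure Nash equilibrium, and every pure Nash equilibrium yields exactly these shares. ∎
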